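# THE EXACT REGRET OF EMPIRICAL BAYES WITH A SEQUENTIAL COMPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilliland and Karunamuni (1988, *Ann. Inst. Statist. Math.*, **40**, 187–193) showed that an empirical Bayes procedure can learn its own stopping rule, and raised the question of using the resulting data efficiently. We answer it for normal observations, a step loss and an unknown prior density. At regular priors, the local minimax total regret of $n$ components is asymptotic to $K\sqrt n\log n$, with $K$ explicit. Every procedure that plays Bayes against an estimated prior has maximum regret of order at least $n/(\log n)^2$, whatever the estimator. For the test of a sign with small sampling cost, "floating sample size" procedures have minimax regret of exact order $n^{3/4}$ relative to their own envelope.

*Key words and phrases:* Empirical Bayes, sequential component, minimax regret, floating sample size, deconvolution.

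## 1. Introduction

The empirical Bayes problem of Robbins (1956) is taken as known. In our component, $X_1,X_2,\ldots$ are i.i.d. $N(\theta,1)$, with partial sums $S_k$, and each observation costs $c\in(0,1)$. Points $\theta_1<\cdots<\theta_p$ cut the line into $p+1$ intervals, closed on the right, which we call cells. There are finitely many actions. The loss $L(\theta,a)\in[0,1]$ is constant in $\theta$ on each cell, and it has unique minimizers $a_-$ and $a_+$ on the left and right unbounded cells. This covers one-sided tests, tests of an interval hypothesis and classification into grades.

A procedure $d$, possibly randomized, has sample size $N\ge1$, terminal action $\delta$ and risk $R(\theta,d)=E_\theta[L(\theta,\delta)+cN]$. For a prior density $g$ put

$$R(g,d)=\int R(\theta,d)g(\theta)\,d\theta,\qquad R(g)=\inf_dR(g,d),\qquad \Delta(g,d)=R(g,d)-R(g).$$

The infimum over fixed sample size procedures is denoted by $R_F(g)$. For $\Lambda\ge1$, let $\mathscr G_\Lambda$ consist of the densities $g\le\Lambda$ that are at least $1/\Lambda$ within distance $1/\Lambda$ of each $\theta_j$. Neighborhoods of densities refer to the sup norm.

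The effect of moving mass $s_j$ from just below $\theta_j$ to just above it is described by

$$J_j(d)=E_{\theta_j}[L(\theta_j+,\delta)-L(\theta_j-,\delta);\,N<\infty],\qquad r_g(s)=\inf_d\{R(g,d)+s\cdot J(d)\}.\tag{1.1}$$

At stage $k$ the options are to take one of the actions or to continue. Let $Q_k(y,o)$ be the least conditional expected future cost of option $o$, given $S_k=y$. We call $g$ *regular* if

* $g$ is bounded, and is continuous and positive at each $\theta_j$;
* up to and including the first stage at which continuing is nowhere optimal, every tie for the minimum of $Q_k(y,\cdot)$ involves exactly two options, and their $y$-derivatives differ.

For regular $g$ the nonnegative definite matrix $H(g)=-\nabla^2r_g(0)$ exists (Lemma 2.2).

Define

$$w(z)=e^{-z^2/2}\int_0^ze^{u^2/2}du=\int_0^\infty\sin(vz)e^{-v^2/2}dv,\qquad \rho(z)=e^{z^2/2}w'(z).\tag{1.2}$$

Both expressions for $w$ solve $w'=1-zw$, $w(0)=0$. The function $\rho$ is even, with $\rho(0)=1$ and $\rho''=-e^{z^2/2}$. It therefore has one positive zero, $b=1.3069\ldots$, and $\max|w|=w(b)=1/b$. The constant of this paper is

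$$K(g)=\frac b2\sum_{j=1}^pg(\theta_j)\sqrt{c\,H_{jj}(g)}.\tag{1.3}$$

*Example* 1.1 (Testing a sign). Test $\theta\le0$ against $\theta>0$ with 0–1 loss. This is the example of Gilliland and Karunamuni (1988) with their two states replaced by the line. We shall see that a bounded $g$, continuous and positive at 0, is regular for almost every $c$, and then has $H(g)>0$. Suppose that $g$ is the standard normal density $\varphi$ and that continuing is never optimal, as when $c>1/2$. Then (2.2) below gives $H=4\varphi(0)^2/\int|\theta|\varphi^2=4$, so $K=b\sqrt{c/2\pi}$.

Theorems 3.1 and 4.1 show that $K(g)\sqrt n\log n$ is the local minimax total regret. Theorem 5.1 shows that the usual construction, which uses the Bayes procedure for an estimated prior, cannot achieve any exponent below 1. Theorem 5.2 determines the minimax rate for floating sample sizes.

Floating sample sizes are due to Laippala (1979, 1985). Gilliland and Karunamuni (1988) proved asymptotic optimality of the usual construction for finitely many states, and Karunamuni (1988) treated a truncated test with linear loss. More recently, Adusumilli, Gu and Tao (2026) bound the regret of estimation after given adaptive experiments. You (2026) uses earlier studies to design a new one, and Lin *et al.* (2026) find how long Bernoulli training records should be for a linear loss. Here one procedure must gather the data, pay for them and make every decision. Moreover, the jumps of $L$ make this a deconvolution problem, where bounded sample sizes lead to logarithmic rates (cf. Carroll and Hall (1988), Fan (1991)).

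Our tools owe much to work on estimation under a sampling budget. Broadie, Du and Moallemi (2011) concentrate sampling near a threshold. Giles and Haji-Ali (2019) estimate a threshold probability to within $\epsilon$ at cost $O(\epsilon^{-2}\log^2\epsilon)$; see also Lee and Valiant (2021). Perturbations at many scales appear in the preprint *Where curvature matters* (2027). The number $b$ is the constant of Davis (1976), and Ferebee (1982) studied tests with parabolic boundaries.

## 2. The component

Constants $C$ may change from line to line. They do not depend on $n$, or on the prior within the class or neighborhood being considered.

Given $m$ and $A$, let $\mathscr D_0$ be the class of nonrandomized procedures that stop by stage $m$, and that stop with action $a_\pm$ as soon as $\pm S_k>A$.

LEMMA 2.1. (i) *There is $\epsilon_0>0$ such that, for any prior and stage, stopping is better than continuing by at least $c/2$ if the posterior satisfies $E|\theta-t|\le\epsilon_0$ for some $t$, or gives mass at least $1-c/2$ to one cell.*

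(ii) *There is $\kappa<1$ such that every procedure that is Bayes against some prior distribution satisfies $P_\theta(N>k)\le\kappa^k$ for all $\theta$ and $k$.*

(iii) *For each $\Lambda$ there are $m\ge1+1/c$, $A$ and $s_0>0$ such that the infimum in* (1.1) *is attained in $\mathscr D_0$ whenever $g\in\mathscr G_\Lambda$ and $|s|\le s_0$.*

PROOF. (i) Let $h=\lceil1/c\rceil$. A continuation with $N'\ge1$ further observations has $cN'\ge c+1\{N'>h\}$. Its cost is therefore at least $c$ plus the terminal risk of a rule based on $h$ observations. The laws of these observations under $\theta$ and $t$ differ in total variation by at most $\sqrt h|\theta-t|$. So they reduce the terminal risk by at most $\sqrt h\,E|\theta-t|$, and we take $\epsilon_0=c/(2\sqrt h)$. In the second case, even knowing $\theta$ gains at most $c/2$.

(ii) Let $\pi_j(y)=P(\theta>\theta_j\mid S_k=y)$. With posterior expectations,

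$$\pi_j'=(1-\pi_j)E(\theta-\theta_j)^++\pi_jE(\theta-\theta_j)^-\ge0.\tag{2.1}$$

If continuing is optimal at $y$, then by (i) some $\pi_j(y)$ lies in $[c/4,1-c/4]$, and $\pi_j'(y)\ge c\epsilon_0/4$. Such $y$ form a set of Lebesgue measure at most $4p/(c\epsilon_0)$. A normal variable with unit variance falls in a set of this size with probability bounded away from 1. Apply this at each stage.

(iii) Put $v=\sqrt k(\theta-\theta_j)$ and $z_j=(S_k-k\theta_j)/\sqrt k$. The posterior density of $v$ is proportional to $g(\theta)e^{vz_j-v^2/2}$, and this function has integral at least $1/(2\Lambda^2)$. If $|z_j|\le Z$, it follows that $E|\theta-\theta_j|\le C_Z/\sqrt k$. If $|z_j|>Z$, the side of $\theta_j$ not containing $S_k/k$ has posterior mass at most $2\Lambda^3/Z$.

Choose $Z$, then $m$, then $A$ large. By (i), stopping is better by $c/2$ at stage $m$, and also when $k\le m$ and $|S_k|\ge A$. In the latter case $a_\pm$ is best by a fixed margin.

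The same lower bound on the integral shows that the likelihood ratio of $P_{\theta_j}$ to the marginal law is at most $2\Lambda^2\sqrt k$. This ratio is a nonnegative martingale. Hence adding $s\cdot J$ changes each conditional cost at a stage $k\le m$ by at most $C|s|$. For small $s$ the margins persist, and backward induction finishes the proof. □

From now on $\mathscr D_0$ is as in (iii), and $d_g\in\mathscr D_0$ is Bayes against $g$. For $d,d'\in\mathscr D_0$, let $\operatorname{dist}(d,d')$ be the sum over $k$ of the Lebesgue measures of the sets of $(S_1,\ldots,S_k)\in[-A,A]^k$ on which the two procedures first disagree at stage $k$.

LEMMA 2.2. *Let $g$ be regular and interior to $\mathscr G_\Lambda$, and let $\eta>0$. For $g'$ in a neighborhood of $g$ and $s$ in a fixed ball about $0$, the following hold.*

(i) $\Delta(g',d)\ge\operatorname{dist}(d,d_{g'})^2/C$ *for all $d\in\mathscr D_0$.*

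(ii) *The infimum $r_{g'}(s)$ is attained by a procedure $d_x$ obtained by moving the finitely many thresholds of $d_g$ to nearby positions $x$. The function $r_{g'}$ is $C^2$, with $\nabla r_{g'}(0)=J(d_{g'})$ and $\|\nabla^2r_{g'}(s)+H(g)\|\le\eta$. Moreover,*

$$H(g'):=-\nabla^2r_{g'}(0)=\dot J\,\Sigma^{-1}\dot J^{\mathsf T},\tag{2.2}$$

*where $\dot J$ is the Jacobian of $J(d_x)$ and $\Sigma$ is the positive definite Hessian of $R(g',d_x)$, both at $d_x=d_{g'}$.*

*In Example* 1.1, *part* (i) *holds with one constant for all $g'\in\mathscr G_\Lambda$, regular or not.*

PROOF. Let $\ell_k(\theta,y)=e^{\theta y-k\theta^2/2}$, and multiply the option costs of problem $(g',s)$ by $\int\ell_kg'$. For $k<m$, the cost of continuing becomes

$$c\int\ell_kg'+\int V(y')\varphi(y'-y)\,dy',$$

where $V$ is the weighted optimal cost at stage $k+1$. Since $V$ is an infimum over rules that stop by stage $m$, passing from $(g,0)$ to $(g',s)$ changes it by at most

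$$C\int\ell_{k+1}(\theta,y')|g'-g|\,d\theta+\sum_j|s_j|\ell_{k+1}(\theta_j,y').$$

Now $\ell_{k+1}(\theta,y')\varphi(y'-y)=\ell_k(\theta,y)\varphi(y'-y-\theta)$, and uniform convergence of densities implies $L_1$ convergence. So the continuation costs converge in $C^1[-A,A]$ as $(g',s)\to(g,0)$. The same is immediate for the terminal costs.

By regularity the ties are finite in number. They persist, involve the same pairs of options, remain transversal and move continuously. In particular, nearby densities that are continuous at the $\theta_j$ are regular. Also, at each stage reached by $d_{g'}$,

$$\operatorname{Leb}\{|y|\le A:\text{ the two smallest }Q_k(y,\cdot)\text{ differ by at most }\epsilon\}\le C\epsilon.\tag{2.3}$$

The regret of $d$ is at least the expected excess of $Q_k$ at its first disagreement with $d_{g'}$. The marginal density of $(S_1,\ldots,S_k)$ is bounded below on $[-A,A]^k$. Thus

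$$\Delta(g',d)\ge\epsilon\{\operatorname{dist}(d,d_{g'})-C\epsilon\}/C,$$

and optimizing over $\epsilon$ gives (i).

The $x$-derivatives of $R(\theta,d_x)$ of each order are bounded uniformly in $\theta$, because they are derivatives of normal probabilities of boxes. Let $x_0$ be the threshold vector of $d_g$. Each continuation set before the last stage contains an interval, so $\operatorname{dist}(d_x,d_g)\ge|x-x_0|/C$. By (i), $\Sigma$ is positive definite at $g$. Finally, $R(g',d_x)+s\cdot J(d_x)$ tends to $R(g,d_x)$ in $C^2$ near $x_0$. The implicit function theorem gives (ii).

In Example 1.1 the option costs are $\pi$, $1-\pi$ and $q(\pi)$, where $\pi=\pi_1(y)$ and $c\le q(\pi)\le c+\min(\pi,1-\pi)$. Ekström and Wang (2022, Lemma 3.2 and Theorem 3.3) prove that the continuation cost $q$ is concave in $\pi$ for every prior charging both hypotheses. Hence $q(\pi)-\pi$ has a zero $\pi_*$, and $|q(\pi)-\pi|\ge c|\pi-\pi_*|$. The difference $q(\pi)-(1-\pi)$ is treated symmetrically. By (2.1), $\pi'\ge1/C$ on $[-A,A]$, uniformly for $k\le m$ and $g'\in\mathscr G_\Lambda$. So (2.3) holds uniformly, and (i) follows as before. □

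Regularity is a mild requirement. Suppose that $g$ satisfies its first condition, and that ties for the best terminal action are pairwise and transversal, as in Example 1.1. The continuation cost increases in $c$ at rate at least 1. So at most one value $c_k(y)$ makes continuing tie with stopping at $(k,y)$. Triple ties then exclude countably many $c$. At a tangential tie, $c_k(y')-c_k(y)=o(|y'-y|)$, and the values of a function at points where its derivative vanishes form a null set. Thus $g$ is regular for almost every $c$.

In Example 1.1, raising the lowest first-stage threshold increases $J$ at a positive rate. Hence $H(g)>0$ by (2.2).

## 3. Empirical Bayes

The parameters of successive components are i.i.d. with density $g$. An empirical Bayes procedure is a sequence $d^1,d^2,\ldots$, with $d^i$ chosen from the earlier observations and external randomization. Its total regret is

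$$D_n(g)=\sum_{i=1}^nE\,\Delta(g,d^i).$$

This includes the cost of every observation. The procedure is not told $n$.

THEOREM 3.1. *For each $\Lambda$ there is an empirical Bayes procedure with the following properties.*

(i) *At every regular $g$ interior to $\mathscr G_\Lambda$ with $1/\Lambda<H_{jj}(g)<\Lambda$ for all $j$,*

$$\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\|g'-g\|_\infty\le\epsilon}\frac{D_n(g')}{\sqrt n\log n}\le K(g).$$

(ii) *In Example* 1.1, $\sup_{\mathscr G_\Lambda}D_n=O(\sqrt n\log n)$.

Every regular $g$ with positive $H_{jj}$ meets the conditions of (i) when $\Lambda$ is large. The procedure uses two special sampling rules, one for the jumps of the risk function and one for its continuous part. The terminal action after either rule is arbitrary.

A *long run* at $\theta_j$, with cap $T\ge2$, is defined as follows. By inserting independent Brownian bridges, extend $S_k-k\theta_j$ to a Brownian motion $W_t$ with drift $v=\theta-\theta_j$. Put $Z_t=W_t/\sqrt t$. At time 1, continue with probability $\rho^+(W_1)$. If sampling continues, stop when $|Z_t|=b$ or $t=T$. The resulting time $\tau$ requires $\lceil\tau\rceil$ observations. Put

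$$I=b^{-2}\int_{-b}^b\rho,\qquad Y=\frac{\sqrt\tau\,w(Z_\tau)-w(Z_1)}{2I}.$$

LEMMA 3.1. *There is an odd function $\chi$, with $\chi(0+)=1/2$, which together with each of its derivatives is $O(e^{-v^2/4})$ on $(0,\infty)$, such that*

$$E_\theta Y=\chi(v)-\chi(v\sqrt T),\qquad v\ne0.\tag{3.1}$$

*If $g\le\gamma$ on a fixed neighborhood of $\theta_j$, then uniformly in such $g$, as $T\to\infty$,*

$$E\tau\le\gamma b^2I\log T+C,\qquad EY^2\le\frac{\gamma+o(1)}{4I}\log T,\qquad EY^4\le CT\log T.\tag{3.2}$$

PROOF. We first show that

$$P_\theta(\tau>t\mid Z_t=z)=t^{-1/2}\rho^+(z),\qquad 1\le t<T.\tag{3.3}$$

Given $W_t$, the process $\widetilde W_u=uW_{1/u}$, $1/t\le u\le1$, is a driftless Brownian motion. The boundary becomes $|\widetilde W_u|=b\sqrt u$. Since $\rho''-z\rho'+\rho=0$, the process $\sqrt u\,\rho(\widetilde W_u/\sqrt u)$, stopped at this boundary, is a bounded martingale. It vanishes on the boundary and otherwise ends at $\rho(W_1)$. This proves (3.3).

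It follows that

$$E_\theta\tau=1+\int_1^Tt^{-1/2}\int_{-b}^b\rho(z)\varphi(z-v\sqrt t)\,dz\,dt.$$

The second term has integral $b^2I\log T$ over $v$. It is bounded uniformly in $T$ when $v$ is bounded away from 0. This proves the first bound in (3.2). The other two follow from $|Y|\le(\sqrt\tau+1)/(2bI)$.

Itô's formula gives $d\{\sqrt t\,w(Z_t)\}=w'(Z_t)(dW_t-t^{-1/2}Z_t\,dt)$. With (3.3), this yields

$$E_\theta Y=\frac1{2I}\int_1^TF(v\sqrt t)\frac{dt}t,\qquad F(u)=\int_{-b}^bw'(z)\rho(z)(u-z)\varphi(u-z)\,dz.$$

The function $F$ is odd and smooth, with Gaussian decay. So (3.1) holds with $\chi(v)=I^{-1}\int_v^\infty F(u)\,du/u$ for $v>0$.

It remains to find $\chi(0+)$. The principal value $\int\varphi(u-z)\,du/u$ solves the differential equation for $w$, and so equals $w(z)$. Hence $\int_{\mathbb R}F(u)\,du/u=\int_{-b}^bw'^2\rho$. With $f=b^{-2}-w^2$, differentiation gives

$$\{e^{z^2/2}(w'f'-fw'')\}'=2(b^{-2}-w'^2)\rho.$$

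Both $w'$ and $f$ vanish at $\pm b$. Therefore $\int_{-b}^bw'^2\rho=I$, and $\chi(0+)=1/2$. □

Let $\mathscr H$ be the Hilbert space of continuous functions with

$$\|f\|^2=f(0)^2+\int(1+\theta^2)(f'^2+f''^2+f'''^2)\,d\theta<\infty,$$

weak derivatives being taken within each cell. This norm controls the suprema of $|f|$, $|f'|$ and $|f''|$. For $d\in\mathscr D_0$ put $f_d=R(\cdot,d)-\sum_jJ_j(d)\chi(\cdot-\theta_j)$. The jumps cancel, and

$$R(g,d)=\int f_dg+\mu\cdot J(d),\qquad \mu_j=\int\chi(\theta-\theta_j)g(\theta)\,d\theta.\tag{3.4}$$

Furthermore,

$$\|f_d\|\le C,\qquad \|f_d-f_{d'}\|+|J(d)-J(d')|\le C\operatorname{dist}(d,d').\tag{3.5}$$

To see this, differentiate the density of $(X_1,\ldots,X_m)$ up to three times in $\theta$ and integrate its absolute value over $X_{k+1},\ldots,X_m$. The result is at most $Ce^{-\theta^2/4}$ when $(S_1,\ldots,S_k)\in[-A,A]^k$. Integrating over the sets of first disagreement gives the second bound. Comparison with one fixed procedure gives the first.

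The next rule combines the antithetic differences of Bujok, Hambly and Reisinger (2015) with the random level of Rhee and Glynn (2015). In a *short run*, choose $h\ge1$ with probability $p_h\propto2^{-5h/4}$ and take $2^h$ observations. The expected sample size is finite. Let $\bar X$ be their mean and $\bar X',\bar X''$ the means of the two halves. Put

$$U(f)=f(X_1)+p_h^{-1}\{f(\bar X)-\tfrac12f(\bar X')-\tfrac12f(\bar X'')\}.$$

LEMMA 3.2. *Let $\bar U_l$ be the average of $U$ over $l$ short runs, and let $e(f)=\bar U_l(f)-\int fg$. In the dual norm of $\mathscr H$, $E\|e\|^2\le C/l$ uniformly on $\mathscr G_\Lambda$.*

PROOF. The expression in braces is at most $C\|f\|(V^2+|V|1_B)$, where $V=\bar X'-\bar X''$ and $B$ is the event that some $\theta_j$ lies between the half means. Given the observation errors, $P(B)\le p\Lambda|V|$. Hence

$$E\|U\|^2\le C+C\sum_h2^{-3h/2}/p_h<\infty.$$

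Telescoping gives $EU(f)=\int fg$. The result follows because variances of independent elements of a Hilbert space add. □

PROOF OF THEOREM 3.1. *The procedure.* Block $l$ consists of the $2l+1$ components with $l^2<i\le(l+1)^2$. Before a large fixed block $l_0$, take one observation in each component. In each block $l\ge l_0$, proceed in three steps.

1. Make one short run, and let $\bar U$ be the average over all short runs so far. Form a pilot estimate of (3.4) by replacing $\int f_dg$ with $\bar U(f_d)$, and $\mu_j$ with $\bar U$ applied to the continuous function $\chi(\cdot-\theta_j)-\chi(l^{1/8}(\cdot-\theta_j))$. Let $\tilde r$ be the resulting version of (1.1), with the infimum over $\mathscr D_0$. With $\sigma=l^{-1/32}$ and unit vectors $\mathbf e_j$, let $\hat H_j$ be
$$\{2\tilde r(0)-\tilde r(\sigma\mathbf e_j)-\tilde r(-\sigma\mathbf e_j)\}/\sigma^2,$$
truncated to $[1/\Lambda,\Lambda]$. Put $\hat\alpha_{jl}=(\hat H_j/c)^{1/2}/(2bI)$.

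2. For each $j$, make long runs at $\theta_j$ with cap $l$, until their number over all blocks is $n_{jl}=\lceil\sum_{i=l_0}^l\hat\alpha_{ji}\rceil$. This uses a bounded number of components of the block. Let $\hat\mu_j$ be the mean of the $n_{jl}$ values of $Y$.

3. In the rest of the block use a procedure $\hat d\in\mathscr D_0$ that minimizes $\bar U(f_d)+\hat\mu\cdot J(d)$ to within $1/l$. By (3.5) it can be chosen measurably from a countable dense set.

*Estimation errors.* Let the prior be $g'\in\mathscr G_\Lambda$. Put $s=\hat\mu-\mu$ and $\zeta=\|e\|+l^{-1/2}$, so that $E\zeta^2\le C/l$. Given all the short runs, the schedule is fixed, $n_{jl}/l$ is bounded above and below, and the long runs are independent. By (3.1), a run in block $i$ has bias $O(i^{-1/2})$. Thus the $s_j$ are conditionally independent, with conditional means $O(l^{-1/2})$. By (3.2),

$$E|s|^2\le C\frac{\log l}l,\qquad E|s|^4\le C\frac{\log^2l}{l^2}.\tag{3.6}$$

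The criterion in step 3 equals $R(g',d)+s\cdot J(d)+e(f_d)$. Comparing $\hat d$ with $d_{g'}$ and using (3.5) gives

$$\Delta(g',\hat d)\le C(|s|+\zeta)\operatorname{dist}(\hat d,d_{g'})+1/l.$$

Wherever Lemma 2.2(i) applies, it follows that

$$\operatorname{dist}(\hat d,d_{g'})\le C(|s|+\zeta),\qquad \Delta(g',\hat d)\le C(|s|^2+\zeta^2).\tag{3.7}$$

Each block therefore contributes $O(\log l)$ to the regret. This proves (ii).

*The constant.* Fix a small $\eta>0$ and write $H=H(g)$, $H_\eta=H+\eta\,\mathrm{Id}$. Restrict $g'$ to a neighborhood on which Lemma 2.2 holds and $g'\le g(\theta_j)+\eta$ near each $\theta_j$.

The function used for $\mu_j$ in step 1 has norm $O(l^{3/8})$ and bias $O(l^{-1/8})$. So the maximum error of the pilot estimate has mean $O(l^{-1/8})=o(\sigma^2)$. By Lemma 2.2(ii), $E|\hat H_j-H_{jj}|\le\eta+o(1)$. With $\alpha_j=(H_{jj}/c)^{1/2}/(2bI)$, we get $E|n_{jl}/l-\alpha_j|\le O(\eta)+o(1)$. Then (3.2) gives

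$$Es_j^2\le\Big\{\frac{g(\theta_j)}{4I\alpha_j}+O(\eta)+o(1)\Big\}\frac{\log l}l,\qquad Es_is_j=O(1/l)\quad(i\ne j).\tag{3.8}$$

Write $r=r_{g'}$, and suppose that $2s$ lies in the ball of Lemma 2.2. The argument for (3.7) shows that the procedure attaining $r(s)$ is within distance $C|s|$ of $d_{g'}$. Comparing $\hat d$ with that procedure gives

$$R(g',\hat d)+s\cdot J(\hat d)\le r(s)+C\zeta(|s|+\zeta).$$

On the other hand, by definition,

$$R(g',\hat d)+(1+\eta)s\cdot J(\hat d)\ge r((1+\eta)s).$$

Multiply the first inequality by $1+\eta$ and subtract the second. Convexity of $r(s)+\frac12s^{\mathsf T}H_\eta s$ then yields

$$\Delta(g',\hat d)\le\tfrac12(1+\eta)s^{\mathsf T}H_\eta s+C\eta^{-1}\zeta(|s|+\zeta).$$

The last term has mean $o(l^{-1}\log l)$. By (3.6) and (3.7), the same is true of the contribution from the event that $2s$ is outside the ball.

Add the cost of the long runs and use (3.8). The regret of block $l$ is at most

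$$\Big[\sum_jg(\theta_j)\Big\{cb^2I\alpha_j+\frac{H_{jj}}{4I\alpha_j}\Big\}+O(\eta)+o(1)\Big]\log l=[2K(g)+O(\eta)+o(1)]\log l.$$

Since $\sum_{l\le\sqrt n}\log l\sim\frac12\sqrt n\log n$ and $\eta$ is arbitrary, (i) follows. □

## 4. The lower bound

THEOREM 4.1. *Let $g$ be regular and let $\mathscr U$ be any neighborhood of $g$. Every empirical Bayes procedure satisfies*

$$\limsup_{n\to\infty}\ \sup_{g'\in\mathscr U}\frac{D_n(g')}{\sqrt n\log n}\ge K(g).$$

*Even if the procedure may depend on $n$, the corresponding lower limit is at least $K(g)/\sqrt2$.*

The proof weighs information against its cost by the van Trees method (Gill and Levit (1995)), as Keskin and Zeevi (2014) do in a pricing problem. We begin with some facts, most of which are used again in Section 5.

Replace $g$ by the normalized maximum of $g$ and $\sum_jg(\theta_j)e^{-t_0(\theta-\theta_j)^2/2}$. As $t_0\to\infty$, this density tends uniformly to $g$. By Lemma 2.2 and its proof, it is eventually regular, and its matrix $H$ tends to $H(g)$. We may therefore assume, for a fixed $t_0$, that

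$$g\ge\sum_jh_j,\qquad h_j(\theta)=\gamma_je^{-t_0(\theta-\theta_j)^2/2},$$

and prove the theorem with $\gamma_j$ in place of $g(\theta_j)$ in (1.3).

Let $a$ be a function of bounded variation with compact support in $[1,\infty)$. Put

$$\psi(v)=\int a(\omega)\sin(\omega v)\,d\omega,\qquad g_u=g+\sum_ju_jh_j\,\psi(\cdot-\theta_j),\qquad \phi(u)=J(d_{g_u}).$$

Since $\psi$ is odd, $g_u$ is a density when $|u_j|\sup|\psi|\le1$ for all $j$.

If $f$ is smooth on each cell, with Gaussian decay and jumps $[f]_i$ at the $\theta_i$, two integrations by parts give

$$\int f(\theta)\sin\omega(\theta-\theta_j)\,d\theta=\omega^{-1}\sum_i[f]_i\cos\omega(\theta_i-\theta_j)+O(\omega^{-2}).$$

Let $L_a=\int a\,d\omega/\omega$, and let $E_a$ be $\int|a|\omega^{-2}d\omega$ plus the total variation of $a(\omega)/\omega$. Integrating against $a$, and integrating the terms with $i\ne j$ by parts in $\omega$, we obtain

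$$\int f(\theta)\psi(\theta-\theta_j)\,d\theta=[f]_jL_a+O(E_a).\tag{4.1}$$

Apply this to $f=h_j\nabla_xR(\cdot,d_x)$, and differentiate the equation $\nabla_xR(g_u,d_x)=0$ for the Bayes thresholds. By (2.2), for $g_u$ near $g$,

$$\partial\phi/\partial u_j=-\gamma_jL_aH(g_u)\mathbf e_j+O(E_a).\tag{4.2}$$

Next, enlarge the data. After each component, reveal whether its parameter came from the term $h_j\{1+u_j\psi(\cdot-\theta_j)\}$ of $g_u$, and for which $j$, or from the remainder $g-\sum h_j$. The stopping rule cancels from likelihood ratios. Given the past, the ratio of $u$ to $0$ is 1 for the remainder and $1+u_jM$ for label $j$. Here $M$ is the posterior mean of $\psi(\theta-\theta_j)$ under $h_j$:

$$M=\int a(\omega)\sin(\omega y)e^{-\omega^2/2t}\,d\omega,\qquad t=N+t_0,\quad y=(S_N-N\theta_j)/t.\tag{4.3}$$

Finally, regret controls the error in estimating $\phi$. By (1.1) and Lemma 2.2(ii), for every $d$ and small $s$,

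$$\Delta(g_u,d)\ge-s\cdot\{J(d)-\phi(u)\}-\tfrac12s^{\mathsf T}H_\eta s.$$

Let $|v|_*^2=v^{\mathsf T}H_\eta^{-1}v$. Let $\hat J(d)$ be the projection of $J(d)$, in this norm, on the closed convex hull of the values of $\phi$ under consideration. When that hull has small diameter, we can take $s=-H_\eta^{-1}\{\hat J(d)-\phi(u)\}$. This gives

$$\Delta(g_u,d)\ge\tfrac12|\hat J(d)-\phi(u)|_*^2.\tag{4.4}$$

The following lemma allows the cost of long samples to be added to this bound.

LEMMA 4.1. *For every $d$ and integer $T\ge2$ there is a procedure $d^\circ$ such that, for every prior $g$ with $R(g,d)<\infty$,*

$$\Delta(g,d)\ge\Delta(g,d^\circ)+cE(N-T)^+-(1-c)^{T-1}.$$

PROOF. Let $d[k]$ be $d$ truncated at stage $k$, with a fixed action when truncation occurs. Put $\nu_k=E(N-k)^+$. Truncation saves $c\nu_k$ and loses at most $P(N>k)=\nu_k-\nu_{k+1}$. Hence

$$\Delta(g,d)\ge\Delta(g,d[k])+\nu_{k+1}-(1-c)\nu_k.$$

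Give this inequality weight $c(1-c)^{T-1-k}$ for $1\le k<T$. Give the remaining weight $(1-c)^{T-1}$ to the inequality $\Delta(g,d)\ge\Delta(g,d[1])+c\nu_1-1$. The sum telescopes, and $d^\circ$ is the corresponding mixture of the $d[k]$. □

PROOF OF THEOREM 4.1. We may assume that $K>0$ and that all regrets are finite. Put

$$T=\lceil\log^2n\rceil,\qquad \omega_0=\log^3n,\qquad \omega_1=n^{1/4}/\log n.$$

As a function of $\log\omega$, let $a$ be the trapezoid of height 1 on $[\log\omega_0,\log\omega_1]$ whose sides have slopes $\pm(\log n)^{-1/2}$. Then $L_a\sim\frac14\log n$, $E_a=O(1)$ and $|\psi|\le\omega_1$.

Give the $u_j$ independent densities $n^{1/4}\cos^2(\pi n^{1/4}u/2)$ on $|u|\le n^{-1/4}$. Each has Fisher information $\pi^2\sqrt n$. Since $|u_j\psi|\le1/\log n$, we have $g_u\to g$ uniformly. By (4.2), the range of $\phi$ has diameter tending to 0. Expectations below include the average over $u$.

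*Information.* Substitute $\omega=v\sqrt t$ in (4.3). Since $|a(v\sqrt t)-a(\sqrt t)|\le|\log v|/\sqrt{\log n}$, formula (1.2) gives

$$|M|\le\sqrt t\,\{b^{-1}+C(\log n)^{-1/2}\}.$$

If $t\le\log^3n$, then $|M|\le\int_{\omega_0}^\infty e^{-\omega^2/2t}d\omega\le1/n$. If $t>\log^3n$, then $t\le(1+o(1))(N-T)$. In either case,

$$M^2\le(b^{-2}+o(1))(N-T)^++n^{-2}.\tag{4.5}$$

Let $N_h$ be the sample size in component $h$, and put $B_i=\sum_{h\le i}E(N_h-T)^+$. For $i\le n$, let $\sigma_j$ be the $u_j$-derivative of the logarithm of the joint density of $u$ and the enlarged data preceding component $i$. It is the prior score plus a sum of martingale differences. Each component contributes $M/(1+u_jM)$ to at most one $\sigma_j$. So the $\sigma_j$ are orthogonal, and by (4.5),

$$\sum_jE\sigma_j^2\le(b^{-2}+o(1))B_i',\qquad B_i'=B_i+C\sqrt n.$$

*Regret.* Let $\hat J=\hat J((d^i)^\circ)$, which is a function of the data preceding component $i$. Integration by parts gives $E[\{\hat J-\phi(u)\}\sigma_j]=E\,\partial\phi/\partial u_j$. Bessel's inequality and then the Cauchy–Schwarz inequality yield

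$$E|\hat J-\phi(u)|_*^2\ge\sum_j\frac{|E\,\partial\phi/\partial u_j|_*^2}{E\sigma_j^2}\ge\frac{\big(\sum_j|E\,\partial\phi/\partial u_j|_*\big)^2}{\sum_jE\sigma_j^2}.$$

Now use (4.2), (4.4) and $|H\mathbf e_j|_*^2\ge H_{jj}-\eta$, with $\eta$ arbitrarily small. Uniformly in $i\le n$, we obtain $E\Delta(g_u,(d^i)^\circ)\ge\beta/B_i'$, where

$$\beta=(1-o(1))\frac{b^2\log^2n}{32}\Big(\sum_j\gamma_j\sqrt{H_{jj}}\Big)^2=(1-o(1))\frac{(K\log n)^2}{8c}.$$

Lemma 4.1 now gives, for all $i\le n$,

$$E\,D_i(g_u)\ge cB_i'+y_i-O(\sqrt n),\qquad y_i=\sum_{h\le i}\beta/B_h'.\tag{4.6}$$

Since $B_h'$ is nondecreasing, $y_i\ge i\beta/B_i'$. At $i=n$, the right side of (4.6) is thus at least $2\sqrt{c\beta n}-O(\sqrt n)$. This proves the second assertion.

*An unspecified horizon.* Suppose that the first assertion fails. Then there is $0<K'<K$ such that, for each fixed $q>1$ and all large $n$,

$$cB_i'+y_i\le G\sqrt i\qquad(n/q\le i\le n),\qquad G=K'\log n.$$

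It follows that $4cB_i'y_i\le G^2i$. Therefore

$$y_i-y_{i-1}=\beta/B_i'\ge\lambda y_i/i,\qquad \lambda=4c\beta/G^2\to K^2/(2K'^2)>\tfrac12.$$

At $i_0=\lceil n/q\rceil$ we have $y_{i_0}\ge i_0\beta/B_{i_0}'\ge\lambda G\sqrt{i_0}/4$. Iterating from $i_0$ to $n$ gives

$$y_n\ge(1-o(1))\,\tfrac14\lambda\,q^{\lambda-1/2}\,G\sqrt n.$$

For large $q$ this contradicts $y_n\le G\sqrt n$. □

In Example 1.1, a centered normal prior with small variance is regular by Lemma 2.1(i). Hence, for every $c$ and all sufficiently large $\Lambda$, the minimax regret over $\mathscr G_\Lambda$ has exact order $\sqrt n\log n$.

## 5. Restricted sampling procedures

In this section we take $a=\xi^{-1}1_{[\xi,2\xi]}$ in the construction of Section 4. Then $|\psi|\le1$, $L_a=\xi^{-1}\log2$ and $E_a=O(\xi^{-2})$.

We use the following form of the two-point bound. Suppose that every permitted $d$ has nonnegative regrets at two priors, with sum at least $\epsilon$. If the two laws of the data are at total variation distance $\nu$, then the two total regrets have sum at least $n\epsilon(1-\nu)$.

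THEOREM 5.1. *Let $g$ be regular with $H(g)\ne0$, and let $\mathscr U$ be a neighborhood of $g$. If $P(\max_{i\le n}N_i>m_n)\to0$ uniformly on $\mathscr U$, then for large $n$,*

$$\sup_{\mathscr U}D_n\ge\frac n{C\,m_n\log n}.$$

*In particular, if each $d^i$ is Bayes against some prior distribution $\hat G_i$, chosen in any way from the past and external randomization, then $\sup_{\mathscr U}D_n\ge n/(C\log^2n)$.*

PROOF. Choose $j$ with $H_{jj}>0$ and put $\xi^2=4(m_n+t_0)\log n$. Compare $u=\pm u_0\mathbf e_j$, where $u_0$ is small and fixed. By (4.2), the two values of $\phi$ are separated by a distance of exact order $1/\xi$. By (4.4), the two regrets of any $d$ have sum at least $1/(C\xi^2)$.

When $N\le m_n$, (4.3) gives $|M|\le n^{-2}$. So if all samples are truncated at $m_n$, the two laws of the data are at distance $O(1/n)$. Truncation alters each law by $o(1)$. The two-point bound proves the first assertion. For the second, Lemma 2.1(ii) permits $m_n=\lceil C\log n\rceil$. □

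Thus no improvement of the estimator makes the construction of Gilliland and Karunamuni efficient once the states are continuous. An efficient procedure must sometimes use a component rule that is Bayes against no prior. It must also take unboundedly large samples, although on $\mathscr G_\Lambda$ the envelope itself is attained with at most $m$ observations.

Call an empirical Bayes procedure *floating* if each sample size is chosen before its component is observed. Its natural target is $R_F$, and we write $D_n^F(g)=\sum_{i\le n}\{E\,R(g,d^i)-R_F(g)\}$.

THEOREM 5.2. *For every loss of Section* 1 *and every $\Lambda$, some floating procedure has $\sup_{\mathscr G_\Lambda}D_n^F=O(n^{3/4})$. In Example* 1.1, *with $c\le0.05$ and $\Lambda$ sufficiently large, every floating procedure has $\sup_{\mathscr G_\Lambda}D_n^F\ge n^{3/4}/C$ for large $n$.*

PROOF. For the upper bound we may assume that $n$ is known, since we can restart at powers of 2. The envelope $R_F$ is attained by a rule of size $k\le1+1/c$ that takes action $a_\pm$ when $\pm S_k>A$. Such rules satisfy (3.4), with $\|f_d\|\le C$.

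Let $\epsilon=n^{-1/4}$. Short runs are floating, and $\lceil\epsilon^{-2}\rceil$ of them estimate all the $\int f_dg$ with mean maximum error $O(\epsilon)$. To estimate $\mu_j$, let $\chi_t=\chi(S_t/t-\theta_j)$, with $\chi_{1/2}=0$. Since $\chi$ has bounded variation and $g\le\Lambda$,

$$E|\chi_t-\chi(\theta-\theta_j)|\le Ct^{-1/2}.$$

The second moment obeys a bound of the same order. For each power of two $t\le\epsilon^{-2}$, average $\chi_t-\chi_{t/2}$ over $\lceil\epsilon^{-5/2}t^{-3/4}\rceil$ new components of size $t$. The sum of these averages has bias $O(\epsilon)$ and variance $O(\epsilon^2)$, and it uses $O(\epsilon^{-3})$ observations. In the remaining components, minimize the estimate of (3.4) to within $\epsilon$. The total regret is $O(\epsilon^{-3}+n\epsilon)=O(n^{3/4})$.

For the lower bound, consider the priors $N(\mu,1)$. At $\mu=0$, the Bayes error probability with $k$ observations is $\pi^{-1}\arctan k^{-1/2}$. The second observation gains $0.054\ldots>c$, so size 1 is not optimal. For large $\mu$, size 1 is the only optimal size. By continuity there is $\mu>0$ at which size 1 and some size $k\ge2$ are both optimal. Call this prior $g$ and the two rules $d_1,d_k$. Then

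$$J(d_k)=1-2\Phi(\mu/\sqrt k)\ne J(d_1),$$

where $\Phi$ is the standard normal distribution function.

Choose $\gamma>0$ with $h=\gamma e^{-\theta^2}\le g$. Put $\xi=n^{1/4}$ and $g_\pm=g\pm h\psi/2$. These densities lie between $g/2$ and $3g/2$, so they belong to a fixed $\mathscr G_\Lambda$. Use $d_1$ for one of them and $d_k$ for the other, in the better order. By (4.1),

$$R_F(g_+)+R_F(g_-)\le2R_F(g)-1/(C\xi).$$

Every fixed sample size rule has $R(g_+,d)+R(g_-,d)=2R(g,d)\ge2R_F(g)$. Its two regrets therefore have sum at least $1/(C\xi)$.

Consider a component whose size $N$ is chosen in advance. Under the prior proportional to $h$, the variable $y$ in (4.3) has a density bounded uniformly in $N$. By Plancherel's theorem, the Kullback–Leibler divergence between the two enlarged laws of this component is at most

$$C\int M^2\,dy\le C\xi^{-1}e^{-\xi^2/(N+2)}.$$

This is $o(1/n)$ if $N\le2+2/c$. Otherwise it is at most $CN\xi^{-3}$, while the regret of the component is at least $cN/2$. By the chain rule, the total divergence is at most $C\xi^{-3}D_n^F(g_+)+o(1)$.

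Hence either $D_n^F(g_+)\ge\xi^3/(2C)$, or the divergence is at most 1. In the second case, Pinsker's inequality and the two-point bound give $D_n^F(g_+)+D_n^F(g_-)\ge n/(C\xi)$. Both alternatives are of order $n^{3/4}$. □

The prior in this lower bound has two optimal sample sizes. It is the kind of boundary point at which Gilliland and Karunamuni observed that the floating sample size need not converge. For the test of a sign, the sequential envelope is thus both no larger than the fixed sample size envelope and faster to approach. The minimax average regrets, each within its own class of procedures, have orders $n^{-1/2}\log n$ and $n^{-1/4}$.

Our results assume normal observations with known variance, and the constant is established only at regular priors. The neglected terms in Theorems 3.1 and 4.1 are smaller only by logarithmic factors, so behavior at moderate $n$ needs separate study.
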